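\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tdeg}{tdeg}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\title{Optimal Decay Exponents of the Performance Function of Networked Linear Control Systems under Fixed Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
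The steady-state variance of a network of identical linear systems on an undirected graph is the sum of one rational function $\phi(\lambda)$ over the nonzero Laplacian eigenvalues. We determine how fast $\phi$ can approach its floor, the $\mathcal H_2$ infimum of a single subsystem, as $\lambda\to\infty$. The optimization is over all fixed, finite-dimensional, linear time-invariant protocols that use relative one-hop information. For every stabilizable and detectable subsystem whose open loop is not already optimal, we express the best exponent through two relative degrees. For a scalar input and measurement and no imaginary-axis zeros, we find the best exponent for each number of exchanged signals. For the position of an $n$-fold integrator with an input disturbance and noise-free sensing, the exponent is $2n-1$ if all states are measured, and $n-1$ if the last one is missing. The exponent can be zero even under state feedback with a zero floor. When no proper closed-loop control map produces the optimal response, these exponents give the sharp performance-sparsity tradeoff, with no convexity assumption.
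\end{abstract}

\section{Introduction}

Links are a costly resource in a networked control system, so a designer needs to know how much disturbance attenuation they can buy. Mousavi and Motee \cite{MM} reduce this question to the study of one function. For identical linear subsystems on an undirected graph, they write the steady-state variance as $\sum_{i\ge2}\phi(\lambda_i)$, where the $\lambda_i$ are the Laplacian eigenvalues and $\phi$ is rational. They bound $\phi$ from below by a cheap-control floor, and they derive a performance-sparsity tradeoff when $\phi$ is convex. The exponent of that tradeoff is the rate at which $\phi$ decays, and it varies from one of their designs to the next. For double integrators it is $2$ under static state feedback, while their decentralized observer gives no decay to zero. This leaves open whether such rates are limits of the subsystem or only of the design, and whether growing connectivity can bring a fixed design down to the floor.

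Much of the related work concerns the opposite end of the spectrum. The authors of \cite{BJMP} derive scaling laws on large lattices, where small eigenvalues dominate. In \cite{TMSB}, these laws are shown to persist for relative feedback with one controller state per node, and \cite{TBS} studies the instability that small eigenvalues cause in high-order consensus. Performance-sparsity tradeoffs for static consensus laws appear in \cite{SM}. The serial consensus of \cite{HT} assigns closed loops of the form $\prod_k(sI+L_k)$, and our simplest optimal design has this form. In \cite{LDC,JTC}, protocols are synthesized for a prescribed $\mathcal H_2$ level, and in \cite{LSSN} the variance is made arbitrarily small by retuning a protocol that exchanges internal states. These syntheses change the gains with the target accuracy. For a single system, the floor is the subject of cheap and singular $\mathcal H_2$ control \cite{KS,St}, and the asymptotics of high-gain poles are classical \cite{SD,BS}. We know of no earlier lower bound on the decay of $\phi$ that covers dynamic protocols of arbitrary order.

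In this paper, we prove such a bound and construct protocols that match it. The optimal exponent is $\min\{2r,r_1\}-1$. Here $r$ is the relative degree of the gap between the open-loop and optimal responses, which we assume is nonzero, and $r_1$ is the largest relative degree to which one differentiation of the measurement can raise that gap. The subsystem only has to be stabilizable and detectable. It may be multivariable, unstable, or non-minimum phase, and its measurements may be noisy. The term $2r-1$ is a bandwidth limit. The term $r_1-1$ arises because a fixed protocol can imitate a second differentiation only through lightly damped resonances. For a scalar input and measurement and no imaginary-axis zeros, we also find what each additional exchanged signal is worth. Finally, for singular problems we obtain matching upper and lower performance-sparsity bounds.\footnote{All proofs are given in Appendices A to H.} Some designs in \cite{MM} turn out to have the optimal exponent, while others miss it by as much as three.

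\section{Notations and Preliminaries}

We write $t_+=\max\{t,0\}$ and $\jmath=\sqrt{-1}$. The symbols $O$, $\Omega$ and $\Theta$ refer to $\lambda\to\infty$ unless stated otherwise. Polynomials and rational matrices have real coefficients, except in the orthonormal expansions of Appendix C.

The degree of a rational function of $s$ is the degree of its numerator minus that of its denominator. For a matrix $F$, $\deg F$ is the largest degree of an entry, and $\ord F:=-\deg F$ is the relative degree, with $\ord 0=\infty$. For rational matrices in $(s,\lambda)$, we define $\tdeg F$ in the same way from total degrees. A square matrix is biproper if it and its inverse are proper. Biproper factors preserve $\deg$ and $\tdeg$.

A rational matrix in $s$, proper or not, is called \emph{stable} if it has no finite pole in $\re s\ge0$. The $\mathcal H_2$ norm is $\|\cdot\|$, the $\mathcal H_\infty$ norm is $\|\cdot\|_\infty$, and $F^\sim(s):=F(-s)^T$.

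Graphs are connected and undirected, with $N\ge2$ nodes, weights $k_{ij}\ge0$, total edge weight $W$, and Laplacian eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

\section{Problem Statement}

As in \cite{MM}, subsystem $i$ obeys
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+Bu_i+E\xi_i,\qquad y_i=Hx_i+\sigma\eta_i,\qquad z_i=Cx_i,
\end{equation}
where $x_i\in\R^n$, $y_i\in\R^{n_y}$, $\sigma\ge0$, and all $\xi_i,\eta_i$ are independent white noises of unit intensity. Throughout, $(A,B)$ is stabilizable and $(A,H)$ is detectable. The transfer matrices from $((\xi,\eta),u)$ to $(z,y)$ are
\begin{align*}
P_{11}&=[\,C(sI-A)^{-1}E,\ 0\,], & P_{12}&=C(sI-A)^{-1}B,\\
P_{21}&=[\,H(sI-A)^{-1}E,\ \sigma I\,], & P_{22}&=H(sI-A)^{-1}B.
\end{align*}
When $\sigma=0$, we drop the columns that belong to $\eta$.

A \emph{protocol with $q$ signals} equips each node with a state $v_i$ of any finite dimension and a message $m_i\in\R^q$:
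\begin{equation}\label{eq:protocol}
\begin{aligned}
m_i&=H_1y_i+H_2v_i, & \zeta_i&=\textstyle\sum_j k_{ij}(m_i-m_j),\\
\dot v_i&=A_cv_i+B_c\zeta_i, & u_i&=C_cv_i+D_c\zeta_i .
\end{aligned}
\end{equation}
The six matrices are common to all nodes and do not depend on the graph. A node thus has no absolute measurement, and it cannot relay $\zeta_i$ instantaneously. The static law of \cite{MM} has no state $v_i$. Their observer is the case $m_i=y_i-Hv_i$, $A_c=A-BK$, $B_c=F$, $C_c=-K$, $D_c=0$.

Diagonalizing the Laplacian replaces the coupling by $\zeta=\lambda m$. The resulting loop has the state matrix
\begin{equation}\label{eq:modal}
\cA(\lambda)=\begin{bmatrix}A&BC_c\\0&A_c\end{bmatrix}+\lambda\mathcal B\mathcal H,\qquad
\mathcal B=\begin{bmatrix}BD_c\\B_c\end{bmatrix},\quad \mathcal H=[\,H_1H,\ H_2\,].
\end{equation}
Let $G(s,\lambda)$ be its transfer matrix from $(\xi,\eta)$ to $z$. The \emph{performance function} is $\phi(\lambda):=\|G(\cdot,\lambda)\|^2$ if $\cA(\lambda)$ is Hurwitz, and $\phi(\lambda):=\infty$ otherwise. The decomposition in \cite[Theorem 1]{MM} gives
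\begin{equation}\label{eq:rho}
\rho:=\lim_{t\to\infty}\mathbb E\sum_{i=1}^N\Big|z_i-\frac1N\sum_{j=1}^Nz_j\Big|^2=\sum_{i=2}^N\phi(\lambda_i)
\end{equation}
when all these modes are stable. Otherwise we set $\rho=\infty$.

\begin{definition}
A protocol is \emph{admissible} if $\cA(\lambda)$ is Hurwitz for all sufficiently large $\lambda$.
\end{definition}

This is the finite connectivity threshold of \cite{MM}. By the Routh-Hurwitz criterion, the stabilizing values of $\lambda$ form a finite union of intervals. Any other protocol therefore has $\phi(\lambda)=\infty$ for all large $\lambda$.

The \emph{floor} $\phi_*$ is the infimum of the squared $\mathcal H_2$ norm of one subsystem over all proper, internally stabilizing controllers from $y$ to $u$. Each stable mode of the network is such a loop, so $\phi\ge\phi_*$. In the state-feedback setting of \cite[Theorem 7]{MM}, $\phi_*$ is the cheap-control value $\Tr(E^TP_0E)$ given there. For an admissible protocol, $\phi$ is rational for large $\lambda$. Hence either $\phi-\phi_*$ vanishes there, or
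\[
\phi(\lambda)-\phi_*=\Theta(\lambda^{-\alpha})
\]
for an integer $\alpha$, which we call the \emph{decay exponent} of the protocol.

Our \emph{research problems} are to find the largest decay exponent, its dependence on $q$, and its consequences for graphs with a limited number of links.

\section{Performance Floor and Structural Indices}

The floor need not be attained by any controller, but it always has a well-defined response. The next statement is a form of singular $\mathcal H_2$ theory (cf.\ \cite{St}), and we include a proof for completeness.

\begin{proposition}\label{prop:floor}
There is a unique stable, strictly proper rational matrix $G_*$ such that the closed loop $G$ of every proper, internally stabilizing controller satisfies
\begin{equation}\label{eq:pyth}
\|G\|^2=\phi_*+\|G-G_*\|^2 .
\end{equation}
Moreover, $\|G_*\|^2=\phi_*$ and $G_*=P_{11}+P_{12}R_*P_{21}$ for some rational, possibly improper, $R_*$.
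\end{proposition}

Put $D:=P_{11}-G_*$. From now on we assume $D\ne0$, which says that the open loop is not already optimal.

\begin{definition}
The structural indices of the subsystem are $r:=\ord D$ and
\[
r_k:=\sup\{\ord(D+P_{12}RP_{21}):\ R\text{ rational},\ \deg R\le k\},\qquad k=0,1 .
\]
\end{definition}

They satisfy $1\le r\le r_0\le r_1\le\infty$. The matrix $R$ stands for a closed-loop control map, that is, the map from a signal added to $y$ to the input $u$. Degree one allows it a single differentiation.

To compute the indices, we use the Smith-McMillan form at infinity \cite{VLK}. It provides biproper $U,U',V,V'$ for which $UP_{12}U'$ and $V'P_{21}V$ are rectangular diagonal matrices, with nonzero entries $s^{-a_i}$ and $s^{-b_j}$, respectively. We may take $U$ stable, by multiplying it by a scalar biproper function and dividing $U'$ by that function. Likewise, we take $V$ stable.

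\begin{proposition}\label{prop:indices}
Every nonzero entry $d_{ij}$ of $UDV$ has $i\le\operatorname{rank}P_{12}$ and $j\le\operatorname{rank}P_{21}$. For these entries, put $r_{ij}:=\ord d_{ij}$ and $\delta_{ij}:=a_i+b_j-r_{ij}$. Then
\[
r=\min r_{ij},\qquad r_k=\min\{r_{ij}:\delta_{ij}>k\},
\]
where $\min\emptyset=\infty$.
\end{proposition}

If $P_{12}$ and $P_{21}$ both have rank one, there is only one such entry, and $\delta_{11}$ equals
\begin{equation}\label{eq:delta}
\delta:=\ord P_{12}+\ord P_{21}-r .
\end{equation}
When positive, $\delta$ counts the differentiations needed to produce $G_*$. In the rank-one case, $r_k=r$ if $\delta>k$, and $r_k=\infty$ otherwise.

\section{Optimal Decay Exponents}

\subsection{Arbitrary Number of Signals}

\begin{theorem}\label{thm:main}
Let \eqref{eq:agent} be stabilizable and detectable with $D\neq0$, and define
\[
\alpha_*:=\min\{2r,r_1\}-1 .
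\]
Every admissible protocol, of any order and with any number of signals, satisfies $\phi(\lambda)-\phi_*=\Omega(\lambda^{-\alpha_*})$. Some admissible protocol satisfies $\phi(\lambda)-\phi_*=\Theta(\lambda^{-\alpha_*})$.
\end{theorem}

The proof rests on the fact that the unbounded poles of an admissible loop grow either like $\lambda$ or like $\sqrt\lambda$. Poles of the first kind can be well damped, and they give the rate $2r-1$. At frequencies of order $\lambda$, however, the gain from $y$ to $u$ is only of order $\lambda$, which pays for one differentiation. Further differentiations must use poles of the second kind. Their real parts stay bounded, and the resulting resonances limit the rate to $r_1-1$.

In particular, we can decide whether connectivity alone can bring a fixed protocol to the floor.

\begin{corollary}\label{cor:reach}
In the setting of Theorem \ref{thm:main}, let $\sigma=0$ and $g_*:=\lim_{s\to\infty}sG_*(s)$. A protocol with $\phi(\lambda)\to\phi_*$ exists if and only if
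\[
CE+CB\,R_1\,HE=g_*
\]
holds for some constant matrix $R_1$.
\end{corollary}

\begin{remark}\label{rem:scale}
Multiplying all messages by $c>0$ turns $\phi(\lambda)$ into $\phi(c\lambda)$. The connectivity threshold of an optimal protocol can thus be placed below any positive number without changing its exponent.
\end{remark}

\subsection{Limited Number of Signals}

For integers $r,q\ge1$ and $\delta$, define
\begin{equation}\label{eq:alpha}
\alpha(r,\delta,q):=\begin{cases}
\min\{2q,\ 2r-1\}, & \delta\le1,\\
\min\{2(q-\delta+2)_+,\ r-1\}, & \delta\ge2 .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:q}
Let \eqref{eq:agent} be stabilizable and detectable with $D\neq0$, and let $q\ge1$.

\noindent(i) For every nonzero entry $d_{ij}$ in Proposition \ref{prop:indices}, every admissible protocol with $q$ signals satisfies
\[
\phi(\lambda)-\phi_*=\Omega\big(\lambda^{-\alpha(r_{ij},\delta_{ij},q)}\big).
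\]

\noindent(ii) Suppose that $u$ and $y$ are scalar, and that neither $C\adj(sI-A)B$ nor $[\,H\adj(sI-A)E,\ \sigma\det(sI-A)\,]$ vanishes at a point of the imaginary axis. Then the largest decay exponent of an admissible protocol with $q$ signals is exactly $\alpha(r,\delta,q)$, with $\delta$ as in \eqref{eq:delta}.
\end{theorem}

In case (ii), the exponent is zero as long as $q\le\delta-2$. Each further signal then adds two, until the limit $\alpha_*$ is reached. No amount of local memory can replace a missing signal.

\section{Examples of Performance Analysis}

All examples have $\sigma=0$.

\begin{example}[Integrators and Platoons]\label{ex:chain}
Let $a(d/dt)\,p_i=u_i+\xi_i$ and $z_i=p_i$, where $a$ is a polynomial of degree $n$. The choice $a=s^n$ gives an integrator chain, and $a=\tau s^3+s^2$ gives the vehicle model of \cite[Example 5]{MM}. Suppose that $y_i$ consists of $p_i$ and its first $j-1$ derivatives, where $1\le j\le n$. The channels to $p_i$ have no zeros, so $\phi_*=0$ (see the end of Appendix A). Hence $r=n$, $\delta=n-j+1$, and
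\[
\alpha_*=2n-1\ \text{ if } j=n,\qquad \alpha_*=n-1\ \text{ if } j<n .
\]
Losing the highest derivative removes more than half of the exponent, while losing the other derivatives costs nothing more. For $j=1<n$, Theorem \ref{thm:q} shows that $\phi$ can tend to zero if and only if $q\ge n-1$. The exponent $n-1$ then requires exactly $\lceil(3n-5)/2\rceil$ signals. Table \ref{tab} compares these values with the designs in \cite{MM}. The exponent of their static platoon law on positions and velocities cannot be improved by any dynamic protocol with these measurements.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|c|c|}
\hline
Subsystem & Measured & $r$ & $\delta$ & Exponent in \cite{MM} & $\alpha_*$\\ \hline\hline
single integrator & state & 1 & 1 & 1 & 1\\
double integrator & state & 2 & 1 & 2 & 3\\
double integrator & position & 2 & 2 & 0 & 1\\
triple integrator & state & 3 & 1 & 2 & 5\\
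platoon vehicle & state & 3 & 1 & 2 & 5\\
platoon vehicle & position, velocity & 3 & 2 & 2 & 2\\
platoon vehicle & position & 3 & 3 & -- & 2\\ \hline
\end{tabular}
\caption{Decay exponents for the subsystems of Example \ref{ex:chain}.}
\label{tab}
\end{table}

\begin{example}[Two Optimal Protocols]
Consider double integrators. When the state is measured, take
\[
m_i=(p_i+\dot p_i,\ v_i),\qquad \dot v_i=-v_i+\zeta_{i,1},\qquad u_i=2v_i-2\zeta_{i,1}-\zeta_{i,2}.
\]
Then $G=(s+\lambda)^{-2}$, which is the serial consensus loop of \cite{HT}, and $\phi=1/(4\lambda^3)$. When only the position is measured, take the lead compensator $m_i=p_i$, $\dot v_i=-2v_i+\zeta_i$, $u_i=v_i-\zeta_i$. It gives
\[
G=\frac{s+2}{s^3+2s^2+\lambda s+\lambda},\qquad \phi=\frac{\lambda+8}{2\lambda^2}.
\]
Both loops are stable for all $\lambda>0$, and both have the optimal exponent.
\end{example}

\begin{example}[An Unreachable Floor]
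Let $\dot x_{i,1}=x_{i,2}+\xi_i$, $\dot x_{i,2}=u_i$, $z_i=x_{i,1}$ and $H=I$. Since $P_{12}=s^{-2}$ is invertible and minimum phase, the floor in \cite[Theorem 7]{MM} is zero, and so $g_*=0$. But $CE=1$ and $CB=0$. By Corollary \ref{cor:reach}, every fixed protocol has $\lim_{\lambda\to\infty}\phi(\lambda)>0$. Its variance is therefore $\Omega(N)$ even on unweighted complete graphs.
\end{example}

\section{Performance Bounds and Scaling}

The tradeoff in \cite[Theorem 12]{MM} applies to a given design with a convex performance function. We now give its counterpart for all protocols. We call the problem \emph{singular} if $r_0<\infty$. By Proposition \ref{prop:indices} and its proof, this means that no proper $R$ satisfies $P_{11}+P_{12}RP_{21}=G_*$. In the rank-one case, it means $\delta\ge1$.

\begin{theorem}\label{thm:tradeoff}
Let \eqref{eq:agent} be stabilizable and detectable with $r_0<\infty$. For every protocol there is $c>0$ such that, on every graph,
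\[
\rho\ \ge\ (N-1)\big[\phi_*+c\,(1+W/N)^{-\alpha_*}\big].
\]
Conversely, there are a protocol and a constant $c'$ with the following property. Whenever $N\le M\le N^2/2$, some unweighted graph with $N$ nodes and at most $M$ edges has
\[
\rho\ \le\ (N-1)\big[\phi_*+c'\,(M/N)^{-\alpha_*}\big].
\]
Under the additional assumptions of Theorem \ref{thm:q}(ii), both statements hold for protocols with $q$ signals, with $\alpha(r,\delta,q)$ in place of $\alpha_*$.
\end{theorem}

\noindent\emph{Example \ref{ex:chain} (Continued).} All these problems are singular. For double integrators on unweighted graphs with $M$ edges, static state feedback obeys $\rho=\Omega(N^3/M^2)$ \cite{MM}. The best order for a fixed protocol is $N^4/M^3$ if positions and velocities are measured. It is $N^2/M$ if only positions are measured, which is the same as for single integrators.

\section{Conclusion and Discussion}

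We found the fastest rate at which connectivity can drive the performance function of a fixed protocol to its floor. Three remarks delimit the results.

\noindent\emph{(i)} The constants depend on the protocol. The lower bounds do not cover gains retuned for each graph, absolute measurements, or instantaneous multi-hop relaying.

\noindent\emph{(ii)} Like the measure \eqref{eq:rho} itself, the exponents put no price on control effort or on sensitivity to delays.

\noindent\emph{(iii)} For a prescribed $q$, we proved sharpness only under the assumptions of Theorem \ref{thm:q}(ii). We have not determined the least number of signals that attains $\alpha_*$ for multivariable subsystems or in the presence of imaginary-axis zeros.

\section*{Appendix A}

\noindent\emph{Proof of Proposition \ref{prop:floor}:}
Choose $K,F$ such that $A-BK$ and $A-FH$ are Hurwitz. Let $a,a_K,a_F$ be the characteristic polynomials of $A$, $A-BK$ and $A-FH$. With $\Phi:=(sI-A+BK)^{-1}$, define
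\[
\sM=I-K\Phi B,\quad \sN=H\Phi B,\quad \sY=-K\Phi F,\quad \sX=I+H\Phi F,\quad \tilde\sM=I-H(sI-A+FH)^{-1}F .
\]
The matrices $\sM$ and $\tilde\sM$ are biproper. Direct multiplication gives
\begin{equation}\label{eq:bezout}
P_{22}\sM=\sN,\qquad \sX-P_{22}\sY=\tilde\sM^{-1},\qquad \det\tilde\sM^{-1}=a_F/a .
\end{equation}
By the Youla parametrization \cite{Fr}, the proper stabilizing controllers are $(\sY+\sM Q)(\sX+\sN Q)^{-1}$ with $Q$ stable and proper. Their closed loops are
\begin{equation}\label{eq:youla}
G=P_{11}+P_{12}(\sY+\sM Q)\tilde\sM P_{21}=T_1+T_2QT_3 ,
\end{equation}
where $T_2=P_{12}\sM$ and $T_3=\tilde\sM P_{21}$. All $T_i$ are stable and proper, and $T_1,T_2$ are strictly proper. The open loop corresponds to
\[
Q_0:=-\sM^{-1}\sY=K(sI-A)^{-1}F ,
\]
and $aQ_0$ is a polynomial matrix.

If $T_2=0$ or $T_3=0$, take $G_*=T_1$ and $Q_*=0$. Otherwise, use the inner-outer factorizations $T_2=U_2W_2$ and $T_3=W_3U_3$ \cite{Fr,OV}. Here all factors are stable and proper, $U_2^\sim U_2=I$ and $U_3U_3^\sim=I$. At every point of $\re s>0$, $W_2$ has full row rank and $W_3$ has full column rank. They therefore have rational one-sided inverses $W_2^+,W_3^+$ with no poles in $\re s>0$. Let $\Gamma$ be the stable part of the strictly proper matrix $-U_2^\sim T_1U_3^\sim$, and put
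\[
Q_*:=W_2^+\Gamma W_3^+,\qquad G_*:=T_1+U_2\Gamma U_3=T_1+T_2Q_*T_3 .
\]
Then $G_*$ is orthogonal to $U_2\mathcal H_2U_3$, and this space contains $G-G_*$. Hence $\|G\|^2=\|G_*\|^2+\|G-G_*\|^2$.

Let $p$ be the monic polynomial with simple roots at the imaginary-axis poles of $Q_*$. For a large fixed $k$, the function $f_\epsilon=[p(s)/((1+\epsilon s)p(s+\epsilon))]^k$ makes $Q=f_\epsilon Q_*$ stable and proper. On the imaginary axis, $|f_\epsilon|\le1$ and $f_\epsilon\to1$ almost everywhere as $\epsilon\downarrow0$. By dominated convergence, $G-G_*=(f_\epsilon-1)U_2\Gamma U_3\to0$ in $\mathcal H_2$. Thus $\|G_*\|^2=\phi_*$. Uniqueness follows because \eqref{eq:pyth} makes $G_*$ the limit of every minimizing sequence. Finally, take $R_*=(\sY+\sM Q_*)\tilde\sM$. \hfill$\square$

We record two consequences. First,
\begin{equation}\label{eq:D}
D=T_2(Q_0-Q_*)T_3 .
\end{equation}
Second, for scalar $u$ and $y$ we have $T_2=C\adj(sI-A)B/a_K$ and $T_3=[\,H\adj(sI-A)E,\ \sigma a\,]/a_F$. Under the assumptions of Theorem \ref{thm:q}(ii), the scalars $W_2,W_3$ thus have no zeros in $\re s\ge0$, and $Q_*$ is stable. In Example \ref{ex:chain} with $j=1$, both numerators are constants. Then $U_2=U_3=1$ and $\phi_*=0$, and additional measurements cannot raise the floor.

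\section*{Appendix B}

\noindent\emph{Proof of Proposition \ref{prop:indices}:}
The first claim follows from $D=-P_{12}R_*P_{21}$. For any $R$, the matrix $\hat R:=U'^{-1}RV'^{-1}$ has the same degree as $R$. For $i$ and $j$ within the two ranks,
\begin{equation}\label{eq:entry}
[\,U(D+P_{12}RP_{21})V\,]_{ij}=d_{ij}+s^{-a_i-b_j}\hat R_{ij},
\end{equation}
and all other entries vanish. The $\hat R_{ij}$ can be chosen independently, subject to $\deg\hat R_{ij}\le k$. If $\delta_{ij}\le k$, the entry can be canceled exactly. If $\delta_{ij}>k$, its relative degree is $r_{ij}$ for every choice. Since $U$ and $V$ preserve relative degrees, both formulas follow. \hfill$\square$

\section*{Appendix C}

This appendix proves the scalar estimate behind all the lower bounds. Call a polynomial $\chi(s,\lambda)$ \emph{regular} if it is monic in $s$, its total degree equals its degree in $s$, and it is Hurwitz in $s$ for all large $\lambda$. The first lemma is a version of the classical root-locus asymptotics \cite{SD,BS}.

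\begin{lemma}\label{lem:roots}
Let $\chi$ be regular of degree $\nu$. Its unbounded roots consist of $f\ge0$ roots of exact order $\lambda$ and $2h\ge0$ roots asymptotic to $\pm\jmath\sqrt{c_i\lambda}$, with $c_1,\dots,c_h>0$. The latter have bounded real parts. Moreover, $\deg_\lambda\chi=f+h$. If $s$ has weight one and $\lambda$ has weight two, the terms of highest weight in $\chi$ sum to
\begin{equation}\label{eq:form}
\kappa\,\lambda^fs^{\nu-f-2h}\prod_{i=1}^h(s^2+c_i\lambda),\qquad\kappa\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
For large $\lambda$, the roots are convergent Puiseux series in $1/\lambda$. Suppose that some are asymptotic to $c\lambda^\gamma$, where $c\ne0$ and $\gamma>0$ has reduced denominator $b$. By the Newton polygon rule, these coefficients $c$ are the nonzero roots of $\chi_\gamma(c,1)$, where $\chi_\gamma$ collects the terms $s^i\lambda^j$ of $\chi$ with the largest $\gamma i+j$. For $\gamma>1$ we would have $\chi_\gamma=s^\nu$, so $\gamma\le1$. The exponents $i$ in $\chi_\gamma$ are congruent modulo $b$. The multiset of coefficients is therefore invariant under rotation by $2\pi/b$. It lies in $\re c\le0$, so $b\le2$, and for $b=2$ it consists of opposite imaginary pairs.

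The $2h$ series of order $\sqrt\lambda$ are permuted among themselves when $\lambda$ circles infinity. Their sum is thus a Laurent series in $1/\lambda$. Since it is $O(\sqrt\lambda)$, it is $O(1)$. The real parts are all negative, so each is bounded.

Now write $\chi$ as a product over its roots. For a fixed large $s$, this gives $|\chi|=\Theta(\lambda^{f+h})$. It also gives $t^{-\nu-f}\chi(tz,t^2)\to\kappa z^{\nu-f-2h}\prod_i(z^2+c_i)$ as $t\to\infty$, which is \eqref{eq:form}.
\end{proof}

We also use the Takenaka-Malmquist basis \cite{HVW}. Given $p_1,\dots,p_m$ in $\re s<0$, the functions
\begin{equation}\label{eq:TM}
e_k(s)=\frac{\sqrt{-2\re p_k}}{s-p_k}\prod_{i<k}\frac{s+\bar p_i}{s-p_i},\qquad k=1,\dots,m,
\end{equation}
are an orthonormal basis of the strictly proper functions with denominator $\prod_k(s-p_k)$. If all $|p_k|\le\Lambda$, then $|e_k|\le3^{k-1}\sqrt{2/\Lambda}$ on $|s|=2\Lambda$. By the Cauchy-Schwarz inequality and Cauchy's formula, the coefficient $F_r$ of $s^{-r}$ in the expansion of such a function $F$ at infinity satisfies
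\begin{equation}\label{eq:bern}
|F_r|^2\le c_{m,r}\,\Lambda^{2r-1}\|F\|^2 .
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $\Delta=g(s,\lambda)/(w(s)\chi(s,\lambda))$ be strictly proper in $s$. Here $g$ is a polynomial, $w$ is a Hurwitz polynomial, and $\chi$ is regular with $\deg_\lambda\chi\le q$. Suppose that $d(s):=\Delta(s,0)$ has finite relative degree $r$, and that $\tdeg(\Delta-d)\le1-r-\delta$. Then
\[
\|\Delta(\cdot,\lambda)\|^2=\Omega\big(\lambda^{-\alpha(r,\delta,q)}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the bounds $2r-1$ and $2q$.} The coefficient of $s^{-r}$ in $\Delta$ is a polynomial in $\lambda$ that is nonzero at $\lambda=0$. It is therefore bounded away from zero for large $\lambda$. All poles are $O(\lambda)$, so \eqref{eq:bern} gives $\|\Delta\|^2=\Omega(\lambda^{-(2r-1)})$.

Take $f,h$ from Lemma \ref{lem:roots} and put $k:=f+h-\deg_\lambda g\le q$. Fix $s_0>0$ at which the leading coefficients of $g$ and $\chi$, as polynomials in $\lambda$, do not vanish. The Cauchy-Schwarz inequality for the Laplace integral gives
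\begin{equation}\label{eq:point}
\|\Delta\|^2\ge2s_0|\Delta(s_0,\lambda)|^2=\Omega(\lambda^{-2k}).
\end{equation}
This proves the lemma if $\delta\le1$ or $k\le0$. Assume from now on that $\delta\ge2$ and $k\ge1$.

\emph{Step 2: the bound $2(q-\delta+2)$.} Write $\Delta/d=\bar g/\bar\chi$. Here $\bar g$ is $g$ times a polynomial in $s$, and $\bar\chi$ is $\chi$ times a monic polynomial in $s$. Let $\nu$ be the degree of $\bar\chi$. The hypothesis on $\tdeg$ and the definition of $k$ become
\begin{equation}\label{eq:agree}
\tdeg(\bar g-\bar\chi)\le\nu+1-\delta,\qquad \deg_\lambda\bar g=f+h-k .
\end{equation}
The highest-weight part of $\bar\chi$ has the form \eqref{eq:form}. Since all $c_i>0$, it contains each monomial
\[
\mu_j:=\lambda^{f+j}s^{\nu-f-2j},\qquad 0\le j\le h,
\]
with a nonzero coefficient. The total degree of $\mu_j$ is $\nu-j$. By \eqref{eq:agree}, $\mu_j$ also occurs in $\bar g$ for $j\le\min\{h,\delta-2\}$. Comparing degrees in $\lambda$ gives $\min\{h,\delta-2\}\le h-k$. As $k\ge1$, this forces
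\[
k\le h-\delta+2\le q-\delta+2 ,
\]
and \eqref{eq:point} gives the bound.

\emph{Step 3: a resonance survives.} The polynomial $\bar g$ contains $\mu_0$, so its highest weight is $\nu+f+e$ for some $e\ge0$. Consider a term $s^i\lambda^j$ of $\bar g$ with this weight. It has $i+j\le\nu$ by \eqref{eq:agree}, so $j\ge f$. It also has $j\le f+h-1$. At $(s,\lambda)=(z,1)$, these terms thus sum to a power of $z$ times $b(z^2)$, where $b$ is a nonzero polynomial of degree less than $h$. Put $t=\sqrt\lambda$. Since $t^rd(tz)$ tends to a nonzero multiple of $z^{-r}$,
\[
F_t(z):=t^{r-e}\Delta(tz,t^2)\ \longrightarrow\ F(z):=\frac{c\,z^{l}\,b(z^2)}{\prod_{i=1}^h(z^2+c_i)}
\]
for some $c\ne0$ and $l\in\mathbb Z$. The convergence is locally uniform away from $0$ and the points $\pm\jmath\sqrt{c_i}$. Because $\deg b<h$, the limit $F$ has a pole $z_0\ne0$ on the imaginary axis. A change of variable gives $\|F_t\|^2\le t^{2r-1}\|\Delta\|^2$ for $t\ge1$.

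\emph{Step 4: the bound $r-1$.} Fix a closed disc around $z_0$ that contains no other point among $0,\pm\jmath\sqrt{c_i}$. For large $t$, let $z_1,\dots,z_m$ be the roots of $w(tz)\chi(tz,t^2)$ in this disc. By Lemma \ref{lem:roots}, they tend to $z_0$ and have $|\re z_i|=O(1/t)$. Expand $F_t$ in the basis \eqref{eq:TM}, with these roots listed first. This gives
\[
F_t=F_t^{(1)}+\beta_tF_t^{(2)},\qquad \beta_t(z)=\prod_{i=1}^m\frac{z+\bar z_i}{z-z_i},
\]
where $F_t^{(1)}$ consists of the first $m$ terms and $F_t^{(2)}$ is analytic on the disc. On the boundary circle, $\beta_t\to1$ and the first $m$ basis functions are $O(t^{-1/2})$. On that circle, therefore,
\[
|F_t^{(1)}|=O(t^{-1/2}\|F_t\|)=O(t^{r-1}\|\Delta\|).
\]
Suppose that $\lambda^{r-1}\|\Delta\|^2\to0$ along a sequence $\lambda\to\infty$. Then $F_t^{(2)}\to F$ uniformly on the circle, and hence $\oint(z-z_0)^iF(z)\,dz=0$ for all $i\ge0$. This contradicts the pole at $z_0$. Thus $\|\Delta\|^2=\Omega(\lambda^{-(r-1)})$.
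\end{proof}

\section*{Appendix D}

\noindent\emph{Proof of Theorem \ref{thm:q}(i) and of the lower bound in Theorem \ref{thm:main}:}
For an admissible protocol, $\chi:=\det(sI-\cA(\lambda))$ is regular. Since $\operatorname{rank}\mathcal B\mathcal H\le q$, we have $\deg_\lambda\chi\le q$. The closed loop is $G=P_{11}+P_{12}RP_{21}$, with the control map
\begin{equation}\label{eq:R}
R=\lambda D_cH_1+\lambda\big([\,0,\ C_c\,]+\lambda D_c\mathcal H\big)(sI-\cA(\lambda))^{-1}\mathcal BH_1 .
\end{equation}
Cramer's rule gives $\tdeg(sI-\cA(\lambda))^{-1}\le-1$. Hence $\tdeg R\le1$, and clearly $R(s,0)=0$.

Let $\Delta:=[\,U(G-G_*)V\,]_{ij}$. The matrices $U,V,G_*$ are stable, so $\Delta$ has the form required in Lemma \ref{lem:scalar}. By \eqref{eq:entry}, $\Delta(s,0)=d_{ij}$ and
\[
\tdeg(\Delta-d_{ij})\le1-a_i-b_j=1-r_{ij}-\delta_{ij}.
\]
By \eqref{eq:pyth},
\begin{equation}\label{eq:reduce}
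\phi(\lambda)-\phi_*\ \ge\ \|U\|_\infty^{-2}\|V\|_\infty^{-2}\,\|\Delta\|^2 .
\end{equation}
Lemma \ref{lem:scalar} now proves Theorem \ref{thm:q}(i). For every $q$, the number $\alpha(r_{ij},\delta_{ij},q)$ is at most $2r_{ij}-1$, and it is at most $r_{ij}-1$ if $\delta_{ij}>1$. By Proposition \ref{prop:indices}, its minimum over the entries is at most $\alpha_*$. \hfill$\square$

\section*{Appendix E}

The conditions $\tdeg R\le1$ and $R(s,0)=0$ also suffice for building a protocol, as we now show in terms of the Youla parameter. Call $Q(s,\lambda)$ a \emph{regular fraction of $\lambda$-degree at most $\ell$} if it is a polynomial matrix divided by a regular polynomial, both of degree at most $\ell$ in $\lambda$. Sums and products of regular fractions are regular fractions. So is every stable rational matrix in $s$.

\begin{lemma}\label{lem:realize}
Let $Q$ be a regular fraction of $\lambda$-degree at most $\ell$, where $\ell\ge1$. Suppose that $\tdeg Q\le1$ and $Q(s,0)=Q_0$. Then some admissible protocol with $\ell n_y$ signals has $G=T_1+T_2QT_3$.
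\end{lemma}

\begin{proof}
Let $\pi$ be $a_K$ times the regular denominator of $Q$, and let $\nu=\deg_s\pi$. The numerator of $Q$ has total degree at most $\nu$. We may thus assume $\ell\le\nu$, setting any spare signals to zero. Define the polynomial matrices
\[
\mathcal N:=\pi(\sY+\sM Q)=\sum_{j=1}^\ell\lambda^j\mathcal N_j(s),\qquad
\mathcal D:=\pi(\sX+\sN Q)=\sum_{j=0}^\ell\lambda^j\mathcal D_j(s).
\]
There is no term $\mathcal N_0$, because $Q(s,0)=Q_0$. Since $\tdeg Q\le1$ and $\sN$ is strictly proper, we have $\deg\mathcal N_j\le\nu+1-j$ and $\deg\mathcal D_j\le\nu-j$. The leading term of $\mathcal D_0$ is $s^\nu I$.

Write $\partial=d/dt$ and omit the node index. We use variables $v^{j}$ and messages $m^{j}$ in $\R^{n_y}$, labeled by $j=1,\dots,\ell$, with the corresponding received signals $\zeta^j$:
\begin{align*}
\mathcal D_0(\partial)v^1&=\zeta^1, & m^1&=y-\textstyle\sum_{j=1}^\ell\mathcal D_j(\partial)v^j,\\
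(\partial+1)^{\nu+1-j}v^j&=\zeta^j, & m^j&=(\partial+1)^{\nu+1-j}v^{j-1}\qquad(j\ge2),
\end{align*}
and $u=\sum_j\mathcal N_j(\partial)v^j$. The state consists of the derivatives of $v^j$ of orders $0,\dots,\nu-j$. The messages involve only $y$ and the state. The input may also involve $\partial^{\nu+1-j}v^j$, which is a combination of $\zeta^j$ and the state. So this is a protocol of the form \eqref{eq:protocol}.

With $\zeta=\lambda m$ and $\lambda>0$, we get $(\partial+1)^{\nu+1-j}(v^j-\lambda v^{j-1})=0$. Apart from modes at $-1$, we therefore have $v^j=\lambda^jv$ with $v:=v^1/\lambda$, and
\[
\mathcal D(\partial,\lambda)v=y,\qquad u=\mathcal N(\partial,\lambda)v .
\]
By \eqref{eq:bezout}, $\mathcal D-P_{22}\mathcal N=\pi\tilde\sM^{-1}$. Every eigenvalue $s\neq-1$ of $\cA(\lambda)$ is thus a root of
\[
\det\begin{bmatrix}sI-A&-B\mathcal N\\-H&\mathcal D\end{bmatrix}=a\det(\mathcal D-P_{22}\mathcal N)=\pi^{n_y}a_F ,
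\]
and the protocol is admissible. Its control map is $\mathcal N(\mathcal D-P_{22}\mathcal N)^{-1}=(\sY+\sM Q)\tilde\sM$, which gives \eqref{eq:youla}.
\end{proof}

\section*{Appendix F}

We need two scalar filters. The first moves $Q$ away from $Q_0$ as $\lambda$ grows. The second removes the imaginary-axis poles of $Q_*$.

\begin{lemma}\label{lem:filter}
Let $\delta\ge1$ and $\ell\ge\max\{1,\delta-1\}$. There is a scalar $S(s,\lambda)$ such that $S/a$ is a regular fraction of $\lambda$-degree at most $\ell$, and
\[
S(s,0)=1,\qquad \tdeg(1-S)\le1-\delta,\qquad \|S\|_\infty^2=O(\lambda).
\]
If $F(s)$ is a rational matrix with $aF$ stable and $\ord F\ge r\ge1$, then $\|SF\|^2=O(\lambda^{-\alpha(r,\delta,\ell)})$.
\end{lemma}

\begin{proof}
Put $(\kappa,k)=(1,\ell)$ if $\delta=1$, and $(\kappa,k)=(2,\ell-\delta+2)$ otherwise. Then $1\le k\le\ell$. With $\theta=1+n+\Tr A$, define
\[
\psi(s):=\frac{a(s)\,s^{\kappa-1}(s+\theta)}{(s+1)^n},\qquad \psi_0(s):=s^\kappa+s^{\kappa-1}.
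\]
By the choice of $\theta$, the difference $\psi-\psi_0$ is bounded on $\re s\ge0$. The infimum of $|\psi_0+\mu|$ on that half-plane tends to infinity with $\mu$. For $\kappa=2$, this holds because the roots are $-1/2\pm\jmath\sqrt{\mu-1/4}$. Hence, for large $\mu$,
\begin{equation}\label{eq:psi}
|\psi+\mu|\ge\tfrac12|\psi_0+\mu|>0\qquad\text{on }\re s\ge0 .
\end{equation}
Write $\prod_{i=1}^\ell(t+i)=\sum_{j=0}^\ell e_jt^j$, and set
\[
S:=\frac{\sum_{j=k}^\ell e_jt^j}{\prod_{i=1}^\ell(t+i)}\qquad\text{at } t=\frac{\psi(s)}{\lambda}.
\]
After clearing fractions, the denominator is $(s+1)^{n\ell}\prod_i(\psi+i\lambda)$, which is regular by \eqref{eq:psi}. The numerator is divisible by $a$ because $k\ge1$, and $S(s,0)=1$. Moreover,
\[
1-S=\frac{\sum_{j<k}e_j\psi^j\lambda^{\ell-j}}{\prod_i(\psi+i\lambda)}
\]
has total degree at most $(\kappa-1)(k-1-\ell)=1-\delta$.

As a function of $t$, the quotient $S/t$ is strictly proper with simple poles, and it is $O(|t|^{k-1})$ for $|t|\le1/2$. Let $s=\jmath\omega$, $\bar\omega:=1+|\omega|$ and $J:=\bar\omega^\kappa|S/\psi|$. We have $|\psi|=O(\bar\omega^\kappa)$ and $|\psi F|=O(\bar\omega^{\kappa-r})$, so $|S|=O(J)$ and $|SF|=O(J\bar\omega^{-r})$. The bound near $t=0$ gives the first estimate below, for a small constant $c>0$. Partial fractions and \eqref{eq:psi} give the second:
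\[
J=O\big((\bar\omega^\kappa/\lambda)^k\big)\ \text{ if }\bar\omega^\kappa\le c\lambda,\qquad
J=O\Big(\sum_{i=1}^\ell\frac{\bar\omega^\kappa}{|\psi_0+i\lambda|}\Big)\ \text{ for all }\omega .
\]
The $i$th term of the sum is $O(1)$, except when $\kappa=2$ and $i\lambda/2\le\omega^2\le2i\lambda$. On that band it is $O(\sqrt\lambda)$, which proves the bound on $\|S\|_\infty$.

It remains to bound $\int J^2\bar\omega^{-2r}d\omega$. The range $\bar\omega^\kappa\le c\lambda$ contributes $O(\lambda^{-2k}+\lambda^{-(2r-1)/\kappa})$. No logarithm occurs, since the exponent $2\kappa k-2r$ is even. On the remaining range, the bounded terms contribute $O(\lambda^{-(2r-1)/\kappa})$. For $\kappa=2$, the $i$th band contributes at most
\[
O(\lambda^{2-r})\int_{\R}\frac{d\omega}{|\psi_0(\jmath\omega)+i\lambda|^2}=O(\lambda^{2-r})\,\frac{\pi}{i\lambda}=O(\lambda^{1-r}).
\]
The total is $O(\lambda^{-\min\{2k,2r-1\}})$ for $\kappa=1$, and $O(\lambda^{-\min\{2k,r-1\}})$ for $\kappa=2$.
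\end{proof}

\begin{lemma}\label{lem:notch}
For each integer $\gamma\ge1$, there is a scalar regular fraction $Z$ such that $ZQ_*$ is a regular fraction, $\tdeg Z=0$, and $\|1-Z\|^2=O(\lambda^{-\gamma})$.
\end{lemma}

\begin{proof}
Recall that $Q_*$ has no poles in $\re s>0$. If it is stable, take $Z=1$. Otherwise, let $p$ be as in Appendix A, and let $k$ be the largest order of an imaginary-axis pole of $Q_*$. Put $Z=Z_1^k$, where
\[
Z_1:=\frac{p\,(s+\lambda)^\gamma}{p\,(s+\lambda)^\gamma+p'}=\frac1{1+\vartheta},\qquad \vartheta:=\frac{p'/p}{(s+\lambda)^{\gamma}} .
\]
On $\re s\ge0$, the function $p'/p=\sum_i(s-\jmath\omega_i)^{-1}$ has nonnegative real part. Fix a disc whose interior contains the roots of $p$, and let $\lambda$ be large. For $\re s\ge0$, we then have $|\arg\vartheta|\le2\pi/3$ inside the disc and $|\vartheta|\le1/3$ outside it. In both cases, $|1+\vartheta|\ge(1+|\vartheta|)/2$. Since also $p'\ne0$ at the roots of $p$, the denominator of $Z_1$ is regular. On the imaginary axis,
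\[
|Z_1|\le2,\qquad |1-Z_1|\le2\min\{1,\lambda^{-\gamma}|p'/p|\}.
\]
The square of the last bound has integral $O(\lambda^{-\gamma})$, and $|1-Z|\le2^k|1-Z_1|$. Finally, the factor $p^k$ cancels the imaginary-axis poles of $Q_*$.
\end{proof}

\section*{Appendix G}

\noindent\emph{Proof of attainment in Theorem \ref{thm:main}:}
Since $r_1\ge\alpha_*+1$, some $R$ with $\deg R\le1$ has $\ord(D+P_{12}RP_{21})\ge\alpha_*+1$. By \eqref{eq:D}, this matrix equals $T_2(Q'-Q_*)T_3$, where $Q':=Q_0+\sM^{-1}R\tilde\sM^{-1}$. Expand $Q'$ at infinity in powers of $1/(s+1)$, and truncate far enough. This gives a stable $Q_1$ such that
\[
\deg Q_1\le1,\qquad F_2:=T_2(Q_1-Q_*)T_3\ \text{ has }\ \ord F_2\ge\alpha_*+1 .
\]
The matrix $F_2$ is stable, because $T_2Q_*T_3=G_*-T_1$. The matrix $F_1:=T_2(Q_0-Q_1)T_3=D-F_2$ has $\ord F_1\ge r$, since $\alpha_*+1\ge r$, and $aF_1$ is stable.

Take $S_1$ from Lemma \ref{lem:filter} with $\delta=1$ and $\ell=r$. Take $S_2$ with $\delta=\max\{2,\deg Q_*\}$ and $\ell=r+\delta$. Take $Z$ from Lemma \ref{lem:notch} with $\gamma=\alpha_*+1$. Define
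\[
Q:=S_1Q_0+(S_2-S_1)Q_1+(1-S_2)ZQ_* .
\]
Each term is a regular fraction; for the first, write $S_1Q_0=(S_1/a)(aQ_0)$. Each has total degree at most one, and $Q(s,0)=Q_0$. Lemma \ref{lem:realize} gives an admissible protocol with
\[
G-G_*=S_1F_1+S_2F_2-(1-S_2)(1-Z)(G_*-T_1).
\]
By Lemmas \ref{lem:filter} and \ref{lem:notch}, the squared norms of the three terms are $O(\lambda^{-(2r-1)})$, $O(\lambda^{-\alpha_*})$ and $O(\lambda^{1-\gamma})$. All are $O(\lambda^{-\alpha_*})$. Equation \eqref{eq:pyth} and the lower bound complete the proof. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{thm:q}(ii):}
Part (i) gives the lower bound. Here $Q_*$ is a stable scalar, and \eqref{eq:D} gives $\deg(Q_*-Q_0)=\delta$. Suppose first that $q\ge\delta-1$. Take $S$ from Lemma \ref{lem:filter} with the parameters $\max\{\delta,1\}$ and $\ell=q$, and set
\[
Q:=SQ_0+(1-S)Q_*=Q_0+(1-S)(Q_*-Q_0).
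\]
The first expression is a regular fraction of $\lambda$-degree at most $q$. The second shows that $\tdeg Q\le1$ and $Q(s,0)=Q_0$. Lemma \ref{lem:realize} gives an admissible protocol with $q$ signals and $G-G_*=SD$. Since $aD$ is stable, $\|SD\|^2=O(\lambda^{-\alpha(r,\delta,q)})$.

If $q\le\delta-2$, the claimed exponent is zero. Take $Q=SQ_0$, with $S$ from Lemma \ref{lem:filter} and both of its parameters equal to one. This uses one signal, and $G=T_1+ST_2Q_0T_3$ stays bounded in $\mathcal H_2$. \hfill$\square$

\section*{Appendix H}

\noindent\emph{Proof of Corollary \ref{cor:reach}:}
By Theorem \ref{thm:main}, such a protocol exists exactly when $\alpha_*\ge1$, that is, when $r_1\ge2$. For $R=R_1s+O(1)$ as $s\to\infty$,
\[
D+P_{12}RP_{21}=(CE-g_*+CB\,R_1\,HE)\,s^{-1}+O(s^{-2}).
\]
Thus $r_1\ge2$ exactly when some $R_1$ makes this coefficient vanish. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{thm:tradeoff}:}
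Let $\alpha$ denote $\alpha_*$ or $\alpha(r,\delta,q)$, as appropriate. Since $r_0<\infty$, some entry has $\delta_{ij}\ge1$. Let $\Delta$ be the corresponding function from Appendix D. The map \eqref{eq:R} is proper in $s$. By \eqref{eq:entry}, the coefficient of $s^{-r_{ij}}$ in $\Delta$ is therefore a nonzero constant, independent of $\lambda$. The poles of $\Delta$ are bounded when $\lambda$ is bounded. Hence \eqref{eq:bern} and \eqref{eq:reduce} show that $\phi-\phi_*$ is bounded away from zero on every bounded interval.

For large $\lambda$, either $\phi=\infty$ or the lower bounds of Theorems \ref{thm:main} and \ref{thm:q} apply. So there is $c_0>0$ with
\[
\phi(\lambda)\ge\phi_*+c_0(1+\lambda)^{-\alpha}\qquad\text{for all }\lambda>0 .
\]
The eigenvalues $\lambda_2,\dots,\lambda_N$ sum to $2W$. At least half of them are thus at most $4W/(N-1)\le8W/N$. Summing in \eqref{eq:rho} proves the lower bound.

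For the converse, take a protocol with exponent $\alpha$ and, by Remark \ref{rem:scale}, with threshold below one. By continuity, $\phi(\lambda)-\phi_*\le c_1\lambda^{-\alpha}$ for some $c_1$ and all $\lambda\ge1$. Put $d=\lfloor M/N\rfloor$, so that $\max\{1,M/(2N)\}\le d\le N/2$. The complete bipartite graph with parts of sizes $d$ and $N-d$ has at most $M$ edges. Its nonzero Laplacian eigenvalues belong to $\{d,N-d,N\}$, so all are at least $d$. Summing in \eqref{eq:rho} gives the claim with $c'=2^\alpha c_1$. \hfill$\square$

\end{document}
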